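\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{cite,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\x{{\bm{x}}}
\def\z{{\bm{z}}}
\def\s{{\bm{s}}}
\def\vv{{\bm{v}}}
\def\rr{{\bm{r}}}
\def\zbar{{\overline{\bm{z}}}}
\def\D{{\mathsf{D}}_\sigma}
\def\Dhat{{\widehat{\mathsf{D}}}_\sigma}
\def\J{{\mathsf{J}}}
\def\T{{\mathsf{T}}}
\def\hhat{{\hat{h}}}
\def\prox{{\mathsf{prox}}}

\title{Prior Mismatch in PnP-ADMM with a Short Nonconvex Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Plug-and-Play ADMM (PnP-ADMM) reconstructs an image by alternating a data-consistency step with a denoiser. Shoushtari, Liu, Chandler, Asif, and Kamilov bounded its stationarity error when the denoiser comes from a \emph{mismatched} prior, allowing \emph{nonconvex} data fidelity and \emph{expansive} denoisers. This paper gives a short proof of their theorem. The proof measures distances from the output of the target denoiser, so that a single two-sided quadratic estimate yields both the descent of the augmented Lagrangian and its lower bound. It covers the same range of penalty parameters and does not need the original assumption of bounded iterates. It also replaces the error $\max\{\delta_k,\delta_k^2\}$ by $\delta_k^2$, where $\delta_k$ bounds the denoiser mismatch at iteration $k$.
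\end{abstract}

\section{Introduction}

\emph{Imaging inverse problems} ask for an image given indirect and noisy measurements, which rarely determine it without a prior. \emph{Plug-and-Play (PnP)} methods~\cite{pnp} supply the prior by calling a denoiser inside an optimization algorithm, such as the \emph{alternating direction method of multipliers (ADMM)}.

\medskip\noindent
The denoiser is often trained on one distribution and used on another. Shoushtari et al.~\cite[Theorem~1]{source} analyzed this situation for \emph{minimum mean squared error (MMSE)} denoisers. They showed that the average squared gradient of the target objective over $t$ iterations of PnP-ADMM is $O(1/t)$, up to an average of the denoiser errors. Their proof uses a long expansion of the augmented Lagrangian and a separate argument for its lower bound. Both parts rely on an assumed bound on the iterates.

\medskip\noindent
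We prove the theorem without the expansion and without that assumption. As a function of the denoised variable, the augmented Lagrangian lies between two paraboloids whose common vertex is the output of the target denoiser. We read this estimate at three points, add the optimality condition of the data step, and sum over the iterations.

\medskip\noindent
The supplementary material contains the complete proof, whose core is Lemma~\ref{lem:step}. Numbered references to~\cite{source} follow its arXiv version of October 2023.

\section{Background}

\textbf{Inverse problems.} An image $\x\in\R^n$ is commonly estimated by minimizing $f=g+h$, where $g$ is a data-fidelity term and $h$ is a regularizer. For a penalty parameter $\gamma>0$, the associated augmented Lagrangian is
\begin{equation}\label{eq:phi}
\phi(\x,\z,\s)=g(\x)+h(\z)+\frac1\gamma\s^\T(\x-\z)+\frac1{2\gamma}\|\x-\z\|^2 .
\end{equation}
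All norms in this paper are Euclidean.

\medskip\noindent
\textbf{Plug-and-Play Priors.} Gribonval~\cite{gribonval} showed that an MMSE denoiser is the proximal operator of a possibly nonconvex regularizer. This fact underlies the analyses of PnP proximal gradient in~\cite{xu2020} and of PnP-ADMM with a matched prior in~\cite{park}. A parallel theory exists for gradient-step denoisers~\cite{hurault}.

\medskip\noindent
\textbf{Nonconvex ADMM.} It is standard to track $\phi$ through the three updates and to control the dual step by the primal step~\cite{hong,lipong}, and we use both ideas. Themelis and Patrinos~\cite{themelis} obtained tight parameter ranges for the exact method through an envelope function. Inexact variants appear in~\cite{sun,huang}, where the latter also compares the computed update with the exact minimizer of the subproblem. For Douglas--Rachford splitting with one convex term, Tran-Dinh et al.~\cite[Theorem~3.1]{feddr} bounded the gradient mapping in terms of squared proximal errors, without assuming bounded iterates.

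\medskip\noindent
\textbf{Distribution Shift.} The closest earlier work is~\cite{source}, and we know of no other proof of its theorem. Xu, Li, and Tang~\cite{xlt1,xlt2} recently obtained squared-mismatch bounds without bounded iterates for PnP proximal gradient with Lipschitz $\nabla g$. Both~\cite{source} and~\cite[Lemma~3.1]{xlt2} use smoothness of the target proximal subproblem to turn a denoiser error into an error in function value. That idea is the upper half of our estimate~\eqref{eq:sandwich}. The lower half is the usual strong convexity bound, a form of which also occurs in~\cite{source}.

\medskip\noindent
\textbf{Our contributions.} \emph{\textbf{(1)}} We shorten the proof of~\cite[Theorem~1]{source} by changing the quantity that measures progress. \emph{\textbf{(2)}} The same argument removes one assumption and improves the error term. \emph{\textbf{(3)}} We settle three points that~\cite{source} leaves implicit: the domain of the regularizer, the initialization, and the choice of the reference value $\phi^*$.

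\section{Proposed Work}

This section recalls the setting of~\cite{source}, states the result, and explains why the proof becomes short.

\subsection{PnP-ADMM with Mismatched Denoiser}

Let $\vv=\x+\bm e$, where $\bm e\sim\mathcal N(0,\sigma^2\bm I)$ is independent of $\x$. The \emph{target} denoiser is $\D(\vv)=\mathbb E[\x\,|\,\vv]$ for $\x\sim p_\x$. The \emph{mismatched} denoiser $\Dhat$ is the same conditional mean for $\x\sim\widehat p_\x$. Algorithm~\ref{alg} has access only to $\Dhat$.

\begin{algorithm}[h]
\caption{PnP-ADMM with a mismatched denoiser}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $\x^0,\z^0,\s^0\in\R^n$ and $\sigma,\gamma>0$
\For{$k=1,2,\dots$}
\State $\x^k\gets\prox_{\gamma g}(\z^{k-1}-\s^{k-1})$
\State $\z^k\gets\Dhat(\x^k+\s^{k-1})$
\State $\s^k\gets\s^{k-1}+\x^k-\z^k$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent
Here $\prox_{\gamma g}(\bm u)$ is any global minimizer of $\gamma g(\x)+\frac12\|\x-\bm u\|^2$. We write
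\[
\vv^k\coloneqq\x^k+\s^{k-1},\qquad \zbar^k\coloneqq\D(\vv^k),\qquad \phi^k\coloneqq\phi(\x^k,\z^k,\s^k).
\]
The point $\x^0$ is arbitrary and enters only through $\phi^0$.

\subsection{Theoretical Analysis}

We use the first five of the six assumptions in~\cite{source}.

\begin{assumption}\label{as:prior}
Neither $p_\x$ nor $\widehat p_\x$ is degenerate, that is, supported on a lower-dimensional subset of $\R^n$.
\end{assumption}

\noindent
The denoiser $\D$ is then invertible on its range (see Section~\ref{sec:mmse}). Its implicit regularizer is
\begin{equation}\label{eq:h}
h(\x)\coloneqq-\frac1{2\gamma}\|\x-\D^{-1}(\x)\|^2+\frac{\sigma^2}{\gamma}h_\sigma(\D^{-1}(\x))
\end{equation}
on that range and $+\infty$ elsewhere, where $h_\sigma$ is the negative log-density of $\vv$ under the target prior. The regularizer $\hhat$ is built from $\widehat p_\x$ in the same way. The functions $f$ and $\phi$ are formed with the target regularizer $h$.

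\begin{assumption}\label{as:g}
The data-fidelity term $g$ belongs to $C^1(\R^n)$.
\end{assumption}

\noindent
Neither convexity of $g$ nor Lipschitz continuity of $\nabla g$ is required.

\begin{assumption}\label{as:below}
Each of $g$, $h$, and $\hhat$ has a finite lower bound.
\end{assumption}

\noindent
In particular, Step~3 has a solution and $f^*\coloneqq\inf f$ is finite.

\begin{assumption}\label{as:lip}
The two denoisers have a common range, on which $\nabla h$ and $\nabla\hhat$ are $L$-Lipschitz.
\end{assumption}

\noindent
Lemma~\ref{lem:mmse} shows that this range is all of $\R^n$ when $\gamma\le1/(4L)$, so that $\nabla f(\x^k)$ is well defined.

\begin{assumption}\label{as:delta}
For every $k\ge1$, the two denoiser outputs satisfy $\|\z^k-\zbar^k\|\le\delta_k$.
\end{assumption}

\noindent
The denoisers are thus compared only at the points that the algorithm visits. The main result follows.

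\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:prior}--\ref{as:delta} hold and let $0<\gamma\le1/(4L)$. For all $t\ge1$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:main}
\min_{1\le k\le t}\|\nabla f(\x^k)\|^2\le\frac1t\sum_{k=1}^t\|\nabla f(\x^k)\|^2
\le\frac{A_1}{t}(\phi^0-\phi^*)+\frac{A_2}{t}\sum_{k=1}^t\delta_k^2
\end{equation}
with $A_2=15/\gamma^2$, in each of the following cases.
\begin{itemize}
\item[(a)] $\s^0=\gamma\nabla\hhat(\z^0)$, and $\phi^*$ is a lower bound either for $\{\phi^k\}_{k\ge1}$ or for $f$. Here $A_1=5/\gamma$.
\item[(b)] The initialization is arbitrary and $\phi^*$ is any number smaller than $\phi^0$. Here $A_1>0$ may depend on the problem, the initialization, and $\phi^*$, but not on $t$.
\end{itemize}
Moreover, for every initialization, $\sum_k\delta_k^2<\infty$ implies $\|\nabla f(\x^t)\|\to0$ as $t\to\infty$.
\end{theorem}

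\noindent
Taking $\widehat p_\x=p_\x$ and $\delta_k=0$ gives the matched result~\cite[Theorem~2]{source}, which therefore needs no separate proof.

\begin{theorem}\label{thm:matched}
Let $\widehat p_\x=p_\x$, let Assumptions~\ref{as:prior}--\ref{as:lip} hold, and let $0<\gamma\le1/(4L)$. In cases (a) and (b), $\frac1t\sum_{k=1}^t\|\nabla f(\x^k)\|^2\le A_1(\phi^0-\phi^*)/t$ for all $t\ge1$.
\end{theorem}

\noindent
\textbf{Relation to the original statement.} Theorem~1 of~\cite{source} is~\eqref{eq:main} with the larger error $\max\{\delta_k,\delta_k^2\}$ and with the additional assumption $\|\z^k-\z^*\|\le R$. Its limit statement asks for summable $\delta_k$, which implies square summability. There $\phi^*$ is the value of $\phi$ at a stationary point $(\x^*,\z^*,\s^*)$.

\medskip\noindent
Case (a) spells out two conventions that the original proof uses. The proof of Lemma~1 in~\cite{source} applies $\s^{k-1}=\gamma\nabla\hhat(\z^{k-1})$ also at $k=1$, and the proof of Lemma~2 there takes $\phi^*\le\phi^k$ for all $k\ge1$. Case (b) dispenses with both conventions whenever the gap $\phi^0-\phi^*$ is positive. When the gap is not positive, dropping either one can make the original inequality false (Section~\ref{sec:assumptions}).

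\medskip\noindent
\textbf{Relation to the original proof.} The proof in~\cite{source} measures progress by the step actually taken, $\|\z^k-\z^{k-1}\|$. However, the minimizer of $\phi(\x^k,\cdot,\s^{k-1})$ is $\zbar^k$ rather than $\z^k$. Passing from one point to the other takes a chain of expansions and leaves the cross term $(\z^k-\zbar^k)^\T(\z^k-\z^{k-1})$, which is then bounded by $2R\delta_k$. We measure progress by $\|\zbar^k-\z^{k-1}\|$, the step that the target denoiser would have taken. The descent inequality is then immediate, and the same quantity controls $\nabla f(\x^k)$ directly. The cross term never arises, so neither $R$ nor an error linear in $\delta_k$ appears.

\section{Conclusion}

The mismatch theorem for PnP-ADMM follows from a quadratic estimate centered at the output of the target denoiser, the usual bound on the dual step, and a telescoping sum. The argument needs no bound on the iterates and shows that the mismatch enters the error only through its square.

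\section*{Limitations}

We keep the MMSE model and the condition $\gamma L\le1/4$ of~\cite{source}, and a trained network need not satisfy either. By Lemma~\ref{lem:mmse}, these hypotheses exclude denoisers with bounded range. We have not optimized the constants, and we report no experiments.

{\small
\begin{thebibliography}{99}

\bibitem{pnp} S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013, pp.~945--948.

\bibitem{source} S.~Shoushtari, J.~Liu, E.~P. Chandler, M.~S. Asif, and U.~S. Kamilov, ``Prior mismatch and adaptation in PnP-ADMM with a nonconvex convergence analysis,'' arXiv:2310.00133, 2023. Also in \emph{Proc. ICML}, PMLR 235, 2024, pp.~45154--45182.

\bibitem{gribonval} R.~Gribonval, ``Should penalized least squares regression be interpreted as maximum a posteriori estimation?,'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~5, pp.~2405--2410, 2011.

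\bibitem{xu2020} X.~Xu, Y.~Sun, J.~Liu, B.~Wohlberg, and U.~S. Kamilov, ``Provable convergence of plug-and-play priors with MMSE denoisers,'' \emph{IEEE Signal Process. Lett.}, vol.~27, pp.~1280--1284, 2020.

\bibitem{park} C.~Park, S.~Shoushtari, W.~Gan, and U.~S. Kamilov, ``Convergence of nonconvex PnP-ADMM with MMSE denoisers,'' arXiv:2311.18810, 2023.

\bibitem{hurault} S.~Hurault, A.~Leclaire, and N.~Papadakis, ``Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization,'' in \emph{Proc. ICML}, 2022, pp.~9483--9505.

\bibitem{hong} M.~Hong, Z.-Q. Luo, and M.~Razaviyayn, ``Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems,'' \emph{SIAM J. Optim.}, vol.~26, no.~1, pp.~337--364, 2016.

\bibitem{lipong} G.~Li and T.~K. Pong, ``Global convergence of splitting methods for nonconvex composite optimization,'' \emph{SIAM J. Optim.}, vol.~25, no.~4, pp.~2434--2460, 2015.

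\bibitem{themelis} A.~Themelis and P.~Patrinos, ``Douglas--Rachford splitting and ADMM for nonconvex optimization: Tight convergence results,'' \emph{SIAM J. Optim.}, vol.~30, no.~1, pp.~149--181, 2020.

\bibitem{sun} T.~Sun, H.~Jiang, L.~Cheng, and W.~Zhu, ``A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations,'' arXiv:1709.04072, 2017.

\bibitem{huang} T.~Huang, P.~Singhania, M.~Sanjabi, P.~Mitra, and M.~Razaviyayn, ``Alternating direction method of multipliers for quantization,'' arXiv:2009.03482, 2020.

\bibitem{feddr} Q.~Tran-Dinh, N.~H. Pham, D.~T. Phan, and L.~M. Nguyen, ``FedDR -- Randomized Douglas--Rachford splitting algorithms for nonconvex federated composite optimization,'' in \emph{Proc. NeurIPS}, 2021. arXiv:2103.03452.

\bibitem{xlt1} G.~Xu, J.~Li, and J.~Tang, ``A new convergence analysis of plug-and-play proximal gradient descent under prior mismatch,'' arXiv:2601.09831, 2026.

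\bibitem{xlt2} G.~Xu, J.~Li, and J.~Tang, ``Domain adaptation of mismatched proximal denoiser for plug-and-play image reconstruction,'' arXiv:2607.14894, 2026.

\end{thebibliography}
}

\newpage
\appendix
\noindent{\Large Supplementary Material}

\section{Proof of Theorem 1}

Multiplying $g$, $h$, $\hhat$, $f$, and $\phi$ by $\gamma$ turns~\eqref{eq:phi}, \eqref{eq:h}, and Algorithm~\ref{alg} into their versions with $\gamma=1$. It leaves the iterates unchanged and replaces $L$ by $\gamma L$. In this section and the next, we therefore assume
\[
\gamma=1\quad\text{and}\quad L\le\tfrac14 .
\]
Undoing the scaling divides $A_1$ by $\gamma$ and $A_2$ by $\gamma^2$.

\begin{proof}
The first inequality in~\eqref{eq:main} holds because a minimum is at most an average. For the second, we use the two bounds of Lemma~\ref{lem:step} below.

In case (a), the bound~\eqref{eq:step} holds for all $k\ge1$. We also have $\phi^t\ge\phi^*-2\delta_t^2$, either directly or by~\eqref{eq:lower}. Summing gives
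\[
\sum_{k=1}^t\|\nabla f(\x^k)\|^2\le5(\phi^0-\phi^t)+5\sum_{k=1}^t\delta_k^2\le5(\phi^0-\phi^*)+15\sum_{k=1}^t\delta_k^2 .
\]
For an arbitrary initialization, we sum~\eqref{eq:step} from $k=2$ and use $\phi^t\ge f^*-2\delta_t^2$ to get
\[
\sum_{k=1}^t\|\nabla f(\x^k)\|^2\le C+15\sum_{k=1}^t\delta_k^2,
\qquad C\coloneqq\|\nabla f(\x^1)\|^2+5(\phi^1-f^*).
\]
This proves case (b) with any positive $A_1\ge C/(\phi^0-\phi^*)$. If $\sum_k\delta_k^2<\infty$, it also shows that $\sum_k\|\nabla f(\x^k)\|^2$ converges, so its terms tend to zero.
\end{proof}

\section{Useful result for Theorem 1}

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:prior}--\ref{as:delta} hold with $\gamma=1$ and $L\le1/4$. For every $k\ge1$,
\begin{equation}\label{eq:lower}
f(\x^k)\le\phi^k+2\delta_k^2 .
\end{equation}
For every $k\ge2$, and also for $k=1$ if $\s^0=\nabla\hhat(\z^0)$,
\begin{equation}\label{eq:step}
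\|\nabla f(\x^k)\|^2\le5\left(\phi^{k-1}-\phi^k+\delta_k^2\right).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mmse}, $\nabla h$ and $\nabla\hhat$ are $\frac14$-Lipschitz on $\R^n$, with $\nabla h(\zbar^k)=\vv^k-\zbar^k$ and $\nabla\hhat(\z^k)=\vv^k-\z^k=\s^k$ for all $k\ge1$. Fix $k$ and set
\[
\delta\coloneqq\delta_k,\qquad \rho\coloneqq\|\z^{k-1}-\zbar^k\|,\qquad b\coloneqq\|\x^k-\z^k\|=\|\s^k-\s^{k-1}\|,
\]
so that $\|\x^k-\zbar^k\|\le b+\delta$. The function
\[
\psi(\z)\coloneqq\phi(\x^k,\z,\s^{k-1})=h(\z)+\tfrac12\|\z-\vv^k\|^2+\text{const}
\]
has zero gradient at $\zbar^k$. The first-order Taylor remainder of $h$ at $\zbar^k$ is at most $\frac18\|\z-\zbar^k\|^2$ in absolute value. Hence
\begin{equation}\label{eq:sandwich}
\tfrac38\|\z-\zbar^k\|^2\le\psi(\z)-\psi(\zbar^k)\le\tfrac58\|\z-\zbar^k\|^2\qquad\text{for all }\z\in\R^n.
\end{equation}
We use this estimate at $\x^k$, $\z^k$, and $\z^{k-1}$, where
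\[
\psi(\x^k)=f(\x^k),\qquad\psi(\z^k)=\phi^k-b^2,\qquad\psi(\z^{k-1})\le\phi^{k-1}.
\]
The two equalities follow from~\eqref{eq:phi} and Step~5. The inequality holds because $\x^k$ minimizes $\phi(\cdot,\z^{k-1},\s^{k-1})$.

\medskip\noindent
\emph{Lower bound.} By~\eqref{eq:sandwich} at $\x^k$ and $\z^k$, and since $(b+\delta)^2\le\frac32b^2+3\delta^2$,
\[
f(\x^k)-\phi^k=\psi(\x^k)-\psi(\z^k)-b^2\le\tfrac58(b+\delta)^2-b^2\le2\delta^2 .
\]
This is~\eqref{eq:lower}.

\medskip\noindent
\emph{Descent.} For the values of $k$ in~\eqref{eq:step}, we have $\s^{k-1}=\nabla\hhat(\z^{k-1})$. Thus $b\le\frac14\|\z^k-\z^{k-1}\|\le\frac14(\rho+\delta)$, and so $b^2\le\frac18(\rho^2+\delta^2)$. By~\eqref{eq:sandwich} at $\z^{k-1}$ and $\z^k$,
\begin{equation}\label{eq:descent}
\phi^{k-1}-\phi^k\ge\psi(\z^{k-1})-\psi(\z^k)-b^2\ge\tfrac38\rho^2-\tfrac58\delta^2-b^2\ge\tfrac14(\rho^2+\delta^2)-\delta^2 .
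\end{equation}

\noindent
\emph{Gradient.} Optimality in Step~3 gives $\nabla g(\x^k)=\z^{k-1}-\vv^k=\z^{k-1}-\zbar^k-\nabla h(\zbar^k)$. Therefore
\begin{equation}\label{eq:grad}
\|\nabla f(\x^k)\|\le\rho+\|\nabla h(\x^k)-\nabla h(\zbar^k)\|\le\rho+\tfrac14(b+\delta)\le\tfrac1{16}(17\rho+5\delta).
\end{equation}
Since $17^2+5^2\le\frac54\cdot16^2$, the Cauchy--Schwarz inequality yields $\|\nabla f(\x^k)\|^2\le\frac54(\rho^2+\delta^2)$. Together with~\eqref{eq:descent}, this proves~\eqref{eq:step}.
\end{proof}

\noindent
\textbf{Remark 1.} The limit statement of Theorem~\ref{thm:main} in fact needs only $\delta_k\to0$. Apply~\eqref{eq:lower} and~\eqref{eq:descent} with $\widehat p_\x$ in the role of the target, so that $\delta=0$ and $\rho=\|\z^k-\z^{k-1}\|$. Since $g+\hhat$ is bounded below, this gives $\sum_k\|\z^k-\z^{k-1}\|^2<\infty$ whatever the mismatch. For the true target we have $\rho\le\|\z^k-\z^{k-1}\|+\delta_k$, so~\eqref{eq:grad} gives $\|\nabla f(\x^k)\|\le\frac{11}8\delta_k+o(1)$.

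\section{Background material}\label{sec:mmse}

Definition~\eqref{eq:h} rests on two classical formulas, obtained by differentiating the Gaussian convolution under the integral sign (see~\cite{gribonval}). The functions $h_\sigma$ and $\D$ are smooth, and
\begin{equation}\label{eq:tweedie}
\D(\vv)=\vv-\sigma^2\nabla h_\sigma(\vv),\qquad \J(\vv)=\sigma^{-2}\,\mathsf{Cov}[\x\,|\,\vv],
\end{equation}
where $\J$ is the Jacobian of $\D$. The first is Tweedie's formula. By Assumption~\ref{as:prior}, the posterior is not supported on a hyperplane, so $\J(\vv)\succ0$. Thus $\D$ is strictly monotone and hence injective. By the inverse function theorem, its range is open and its inverse is smooth.

\medskip\noindent
The identity in the next lemma is known~\cite{gribonval,xu2020}. The statement about the range justifies evaluating $h$ at $\x^k$ and along line segments, which~\cite{source} does without comment.

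\begin{lemma}\label{lem:mmse}
Let Assumptions~\ref{as:prior} and~\ref{as:lip} hold with $\gamma L\le1/4$. Then $\gamma\nabla h(\D(\vv))=\vv-\D(\vv)$ for all $\vv\in\R^n$, and the range of $\D$ is $\R^n$. The same holds for $\hhat$ and $\Dhat$.
\end{lemma}

\begin{proof}
Put $\rr(\vv)\coloneqq\vv-\D(\vv)$. Definition~\eqref{eq:h} reads $\gamma h(\D(\vv))=\sigma^2h_\sigma(\vv)-\frac12\|\rr(\vv)\|^2$. Differentiating and using~\eqref{eq:tweedie} gives
\[
\gamma\J^\T\nabla h(\D(\vv))=\rr-(\bm I-\J)^\T\rr=\J^\T\rr ,
\]
and the identity follows because $\J$ is invertible. Assumption~\ref{as:lip} now implies
\[
\|\rr(\vv)-\rr(\vv')\|\le\tfrac14\|\D(\vv)-\D(\vv')\|\le\tfrac14\|\vv-\vv'\|+\tfrac14\|\rr(\vv)-\rr(\vv')\| ,
\]
so $\rr$ is $\frac13$-Lipschitz on $\R^n$. For any $\z\in\R^n$, the contraction $\vv\mapsto\z+\rr(\vv)$ has a fixed point, at which $\D(\vv)=\z$. The proof for $\Dhat$ is identical.
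\end{proof}

\section{On the assumptions of Theorem 1}\label{sec:assumptions}

This section is not part of the proof. It shows that neither convention in case (a) can be omitted, even under all six assumptions of~\cite{source}. Take $n=1$, $\gamma=\sigma=1$, and both priors equal to $\mathcal N(0,4)$. Then $\D(v)=4v/5$, $h(z)=z^2/8+c$ for a constant $c$, $L=1/4$, and $\delta_k=0$. In both examples the origin is a stationary point of $\phi$, and we set $\phi^*=\phi(0,0,0)$.

\begin{itemize}
\item \emph{The initialization satisfies $\s^0=\gamma\nabla\hhat(\z^0)$.}

By Lemma~\ref{lem:mmse}, this is arranged by choosing any $\vv^0$ and setting $\z^0=\Dhat(\vv^0)$ and $\s^0=\vv^0-\z^0$. To see that it cannot be omitted, let $g=0$ and start from $(x^0,z^0,s^0)=(0,0,1)$. The first iterate is $(-1,0,0)$ and all later ones are zero. Here $\phi^0=\phi^*=f^*=c$, so the right side of~\eqref{eq:main} vanishes, whereas $f'(x^1)=-1/4$.

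\item \emph{The value $\phi^*$ is a lower bound.}

This holds, for example, at the stationary point associated with a global minimizer of $f$, where $\phi^*=f^*$. To see that an arbitrary stationary value does not suffice, let $g(x)=\cos x$ and start from $(1,1,1/4)$, which satisfies $s^0=h'(z^0)$. Since $v^k=z^{k-1}+\sin x^k$, we have $|z^k|\le\frac45(|z^{k-1}|+1)$, so $|z^k|\le4$ for all $k$. However, $\phi^0-\phi^*=\cos1+\frac18-1<0$, so the right side of~\eqref{eq:main} is negative.
\end{itemize}

\end{document}
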